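# Recommendation Without Types: Tight Probe Bounds for Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line recommendation with $m$ users and $n$ products. Awerbuch, Patt-Shamir, Peleg and Tuttle gave a centralized algorithm that makes $O(k(m+n)\log(k/\gamma))$ probes and, with probability $1-\gamma$, satisfies every *type* of at least $m/k$ users, a type being a set of users who like exactly the same products. We determine how far this probe bound can be improved, and we show that types are not needed to attain it.

Let the grades be arbitrary real numbers, and call an outcome *$k$-stable* if no $m/k$ users prefer one common product to everything they have tried. For centralized algorithms with honest users, $4\le k\le\min\{m,n\}$ and $\gamma\le 1/4$, we prove that reaching a $k$-stable outcome with probability $1-\gamma$ takes
$$\Theta\big(\min\{mn,\ nk\log(k/\gamma)+mk\}\big)$$
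probes. The upper bound holds for every grade matrix and divides the work evenly among the users. The lower bound holds already for binary types. For fixed $k$ and $\gamma$ the cost is $O(n+m)$, whereas applying known results on stable committees to a sample of users costs $O(n\log n+m)$. As a consequence, a Condorcet winning set of constant size can be found, with constant error probability, from $O(n)$ comparisons. A further factor of $O(\log^* n)$ suffices to tolerate any fixed set of adaptive liars who cannot foresee coin flips.

## 1 Introduction

We work in the recommendation model of Drineas, Kerenidis and Raghavan [10]. Each of $m$ users has a hidden grade for each of $n$ products. An algorithm learns a grade by having the user try, or *probe*, the product. It should lead the users to products they like while making few probes.

The centralized algorithm of Awerbuch, Patt-Shamir, Peleg and Tuttle [3] works as follows. A random committee of $k\ln(k/\gamma)$ users probes all products, and everybody else probes the favorites of the committee members. With probability $1-\gamma$, every type of at least $m/k$ users is represented on the committee and is therefore satisfied.

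This argument needs many users to have the same taste. Suppose instead that each user has a private favorite and that all users agree on their second choice. The committee's favorites may then be useless, although one product would serve everybody. For such situations, [3] introduces *special interest groups* (SIGs), whose members need only share one good product. It gives a distributed algorithm that satisfies a SIG with $O(n+m\log m)$ expected probes by its members, where users stop when they recognize a good product.

In this paper we ask what can be promised at linear cost when nothing is assumed about the grades and users cannot recognize a good product. Satisfying everybody is impossible. We require instead that, wherever the users draw the line between good and bad, every SIG has fewer than $m/k$ unsatisfied members. Equivalently, no $m/k$ users prefer a common product to everything they have probed. We call such an outcome *$k$-stable*.

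The difficulty is that this requirement concerns all $n$ products at once. With $O(n)$ probes, a typical product is tried a constant number of times, and so it may be misjudged with constant probability. A union bound would cost a factor of $\log n$.

Our algorithm keeps a best-seller chart. Users try a few products drawn from the chart, and the one they like best moves up. Because each user's preferences form an ordering, one run of this process seriously underrates only $O(\log^2 n)$ products in expectation, for fixed $k$. Moreover, two independent runs are unlikely to underrate the same product. So we run it twice.

Our results are as follows. All algorithms are centralized, users are honest except in the last item, and we assume $2\le k\le\min\{m,n\}$ and $\gamma\le1/4$.

- For every grade matrix, a $k$-stable outcome can be reached with probability $1-\gamma$ using $O(nk\log(k/\gamma)+mk)$ probes, divided evenly among the users (Theorem 3.1).
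- With the same total cost and confidence, one can find a single list of $O(k)$ products that is $k$-stable when given to all users (Theorem 4.1). Such a list satisfies every type of at least $m/k$ users.
- For $k\ge4$ this cost is optimal up to a constant factor, unless it exceeds the trivial $mn$, even for binary types (Theorem 5.1). Thus the logarithm in the centralized bound of [3] is necessary on the $n$ term and removable from the $m$ term. Algorithms that consult a committee and then publish one list cannot reach stability at linear cost (Theorem 5.2).
- With $O(\log^* n)$ runs in place of two, stability holds for the honest users however many others lie adaptively, provided that the liars are fixed in advance and do not know future coin flips (Theorem 3.2).

**Related work.** The distributed algorithm of [3] was followed by a faster synchronous algorithm for honest users who agree on what is good [4]. Algorithms that reconstruct whole preference vectors [2, 5] rely on communities of similar users and pay polylogarithmic factors. Uitto and Wattenhofer [19] allow arbitrary binary matrices, but study the competitive ratio of satisfying every user.

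Stable lists are well known in social choice. For $k=2$ they are the Condorcet winning sets of Elkind, Lang and Saffidine [11]. Cheng *et al.* [8] proved that a randomized version, the stable lottery, always exists. Jiang, Munagala and Wang [14] rounded such lotteries to $k$-stable lists of size $O(k)$, and the constants were improved in [7, 18]. These works take the preferences as given. Applying them to the full rankings of a random sample of users costs $O(n\log n+m)$ probes for fixed $k$, and we know of no earlier bound below this. For binary grades and fixed $k$, linear cost can be obtained by greedy covering with best-arm identification [12], since a user is covered only once. That argument fails for real grades, where a user can be improved many times. Query bounds for a different guarantee, the proportional veto core, appear in [9].

Several of our tools are borrowed.

- The chart update is a step of mirror descent with the logarithmic barrier [13, 20], mixed with uniform exploration as in [3]. A related urn process for voting is studied in [6].
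- Lemma 3.3 replaces an average by a small sample, as in the margin bounds of [16].
- Lemma 3.4 adapts the argument of Aden-Ali *et al.* [1] that two independent empirical risk minimizers rarely err on the same point. The iteration in Theorem 3.2 is in the spirit of Simon [17].
- The recursion of Section 4 is that of [14].
- Theorem 5.1 uses a likelihood argument of the kind familiar from bandit lower bounds [15].

**Paper organization.** Section 2 gives the model. Section 3 presents the main algorithm, and Section 4 constructs a common list. Section 5 contains the lower bounds. Section 6 discusses consequences and limitations.

## 2 Formal Model

**The recommendation problem.** There is a set $\mathcal U$ of $m$ users and a set $\mathcal P$ of $n$ products. Each user has a fixed real grade for each product, and ties are allowed. For a collection $L$ of products, we write $p\succ_u L$, and say that $u$ *prefers* $p$ to $L$, if $u$ grades $p$ strictly above every product in $L$.

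A probe reveals one grade. The *recommendation complexity* of an algorithm is its worst-case total number of probes. Its *individual recommendation complexity* is the worst-case number of probes by one user. Our algorithms use only the order among the products a user has probed. The lower bounds allow the algorithm to see the grades.

**DEFINITION 2.1.** *Let $R_u$ be the set of products probed by $u$. The outcome is* $k$-stable *if*
$$|\{u: p\succ_u R_u\}|<m/k\qquad\text{for every } p\in\mathcal P .$$
*A list $L\subseteq\mathcal P$ is $k$-stable if the same holds with $L$ in place of every $R_u$.*

Throughout, $k$ is an integer with $2\le k\le\min\{m,n\}$, and $0<\gamma\le1/4$.

**Types and SIGs.** In [3], each user has a threshold, and a product is *good* for him if its grade exceeds the threshold. He is *satisfied* if he has probed a good product. A *type* is a set of users with the same nonempty set of good products. A *SIG* is a set of users with a good product in common.

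The unsatisfied members of a SIG all prefer their common product to what they have probed. Hence a $k$-stable outcome leaves fewer than $m/k$ of them, for all SIGs and all thresholds simultaneously. The converse follows by setting each threshold to the best grade the user has seen. A $k$-stable *list* satisfies all members of any type with at least $m/k$ users, since a list satisfies either all members of a type or none.

**Dishonest users.** Users are honest unless stated otherwise. When we allow dishonest users, their set is fixed before the execution and is unknown to the algorithm. They may collude, and their answers may depend on all grades and on everything that has happened so far, but not on future coin flips. Definition 2.1 then counts honest users only, still against the bound $m/k$.

## 3 Algorithm for arbitrary preferences

### 3.1 Algorithm

Procedure $\mathrm{Chart}$ (Figure 1) gives each product a positive real *rank* $\rho(p)$ and offers it with probability about $1/\rho(p)$. Its parameters are an integer $s\ge2$, a rate $0<\epsilon\le1/2$, and a *schedule*, which is a fixed sequence $D_1,\dots,D_T$ of distributions over users. In the *round robin* schedule, each $D_t$ is concentrated on one user, and the users appear in cyclic order. Honest users break ties by a fixed rule.

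> **Procedure $\mathrm{Chart}(s,\epsilon,D_1,\dots,D_T)$**
>
> Set $\rho(p)=n$ for all $p$. For $t=1,\dots,T$, perform the following *visit*.
> 1. Let $\nu_t(p)=\epsilon/n+(1-\epsilon)/\rho(p)$.
> 2. Draw a user $u_t$ from $D_t$ and $s$ products from $\nu_t$, all independently. The user probes these products and names the best one, $x_t$.
> 3. Multiply $\rho(x_t)$ by $1-\epsilon$. Then add to every rank the unique $\Delta_t>0$ that restores $\sum_p1/\rho(p)=1$.
>
> **Algorithm $\mathcal A_{\rm chart}(k,\gamma)$**
>
> Let $s=260k$, $\epsilon=1/2$ and $b=\lceil C\ln(k/\gamma)\rceil$. Let $T$ be the least multiple of $m$ with $T\ge8bn$. Run $\mathrm{Chart}$ twice, independently, on the round robin schedule of length $T$.

Figure 1: The algorithm. Here $C$ is a sufficiently large absolute constant.

### 3.2 Analysis

**THEOREM 3.1.** *For every grade matrix, if all users are honest, then the outcome of $\mathcal A_{\rm chart}(k,\gamma)$ is $k$-stable with probability at least $1-\gamma$. The recommendation complexity is $O(nk\log(k/\gamma)+mk)$, and the individual recommendation complexity is $O(k+\frac{nk}{m}\log(k/\gamma))$.*

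The proof uses four lemmas, which we state for general parameters. The first three allow dishonest users. Consider a run of $\mathrm{Chart}$ on any schedule with
$$T\ge bn/\epsilon^3,\qquad b\ge1 .$$
Let $f_t(p)$ be the probability that a fresh user drawn from $D_t$ is honest and prefers $p$ to $s-1$ fresh independent draws from $\nu_t$. This number is determined by the history before visit $t$. Define
$$F(p)=\frac1T\sum_{t=1}^Tf_t(p),\qquad a=\frac1{s(1-\epsilon)^6}.$$
Thus $F(p)$ is a random variable that measures how often $p$ would have improved on the chart's offers.

**LEMMA 3.1.** *For every sequence $x_1,\dots,x_T$ and every product $p$,*
$$\sum_{t:\,x_t=p}\frac1{\nu_t(p)}\le\frac T{(1-\epsilon)^4}.$$

**Proof:** Let $\rho_t$ denote the ranks before visit $t$, let $\Delta=\sum_t\Delta_t$, and consider the potential $\sum_p\ln\rho(p)$. The multiplication in Step 3 lowers it by $\ln\frac1{1-\epsilon}\le\frac\epsilon{1-\epsilon}$. The addition raises it by at least $\sum_p\Delta_t/\rho_{t+1}(p)=\Delta_t$. No rank ever exceeds $n+\Delta$, so
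$$\Delta-\frac{\epsilon T}{1-\epsilon}\le n\ln\Big(1+\frac\Delta n\Big)\le\epsilon\Delta+n\ln\frac1\epsilon .$$
The second inequality is $\ln y\le y-1$ for $y=\epsilon(1+\Delta/n)$. Using $1+\ln(1/\epsilon)\le1/\epsilon$ and $n/\epsilon\le\epsilon^2T$, we get
$$n+\Delta\le\frac{\epsilon T+n/\epsilon}{(1-\epsilon)^2}\le\frac{\epsilon T}{(1-\epsilon)^3}.$$
The final rank of $p$ is $n+\Delta-\epsilon\sum_{t:x_t=p}\rho_t(p)$, and it is positive. Hence $\sum_{t:x_t=p}\rho_t(p)\le T/(1-\epsilon)^3$. The lemma follows because $1/\nu_t(p)\le\rho_t(p)/(1-\epsilon)$. ∎

**LEMMA 3.2.** *For every fixed $S\subseteq\mathcal P$,*
$$\mathbf P[F(p)>a\text{ for all }p\in S]\le e^{-b|S|}.$$

**Proof:** Condition on the history before visit $t$. For $1\le j\le s$, consider the event that $u_t$ is honest, the $j$th draw is $p$, and $u_t$ prefers $p$ to the other draws. These $s$ events are disjoint. Each has probability $\nu_t(p)f_t(p)$ and forces $x_t=p$. Therefore $Z_t=\mathbf 1[x_t\in S]/\nu_t(x_t)$ has conditional mean at least
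$$A_t=s\sum_{p\in S}f_t(p).$$

Let $\theta=\epsilon^2/n$. Since $\nu_t\ge\epsilon/n$, we have $0\le\theta Z_t\le\epsilon$. For $0\le z\le\epsilon$ we have $e^{-z}\le1-(1-\epsilon)z$, so the conditional mean of $e^{-\theta Z_t}$ is at most $e^{-\theta(1-\epsilon)A_t}$. It follows that
$$\mathbf E\Big[\exp\Big(\theta\sum_t\big((1-\epsilon)A_t-Z_t\big)\Big)\Big]\le1 .$$
By Lemma 3.1, $\sum_tZ_t\le T|S|/(1-\epsilon)^4$ always. If $F>a$ throughout $S$, then $(1-\epsilon)\sum_tA_t\ge T|S|/(1-\epsilon)^5$. The exponent is then at least $\theta\epsilon T|S|\ge b|S|$, and Markov's inequality completes the proof. ∎

Lemma 3.2 by itself would allow $F$ to be large on a constant fraction of the products. The next lemma rules this out, and it is here that we use the ordering of each user's preferences. Fix $0<\delta\le1$. Call $p$ *neglected* in the run if $F(p)\ge a+\delta$, and let $B$ be the set of neglected products.

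**LEMMA 3.3.** *For every fixed $W\subseteq\mathcal P$, we have $\mathbf E|B\cap W|\le7\delta^{-2}\ln^2(|W|+e)$.*

**Proof:** Assume $w=|W|\ge1$, and let $d=\lceil2\delta^{-2}\ln(2w)\rceil$. For the analysis only, draw $d$ independent pairs $(t_i,v_i)$, independently of the run, where $t_i$ is a uniform visit index and $v_i$ is drawn from $D_{t_i}$. After the run, let $L_i$ consist of $s-1$ fresh draws from $\nu_{t_i}$. Define
$$Y(p)=|\{i: v_i\text{ is honest and }p\succ_{v_i}L_i\}|,\qquad S^*=\{p\in W: Y(p)\ge(a+\delta/2)d\}.$$

Given the run, $Y(p)$ is binomial with parameters $d$ and $F(p)$. By Hoeffding's inequality, a product of $W$ with $F(p)\le a$ lies in $S^*$ with probability at most $e^{-d\delta^2/2}\le1/(2w)$. The same bound applies to a product of $B\cap W$ lying outside $S^*$. So, given any run, with probability at least $1/2$,
$$B\cap W\subseteq S^*\subseteq\{p:F(p)>a\}.\tag{1}$$

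Whatever $L_i$ is, the set $\{p\in W:p\succ_{v_i}L_i\}$ consists of the products of $W$ that $v_i$ grades above some value. There are at most $w+1$ such sets. Hence $S^*$ belongs to a family $\mathcal F$ of at most $(w+1)^d$ sets that is determined by $v_1,\dots,v_d$ alone. In particular, $\mathcal F$ is independent of the run.

If $|B\cap W|\ge y$ and (1) holds, then $F>a$ throughout some member of $\mathcal F$ of size at least $y$. Condition on $v_1,\dots,v_d$ and apply Lemma 3.2 to each member. This gives
$$\tfrac12\,\mathbf P[|B\cap W|\ge y]\le(w+1)^de^{-y}.$$
Integrating over $y$, we obtain $\mathbf E|B\cap W|\le1+\ln2+d\ln(w+1)$. The lemma follows since $d\le5\delta^{-2}\ln(w+e)$. ∎

**LEMMA 3.4.** *Suppose all users are honest. Let $B$ and $B'$ be the neglected sets of two independent runs with the same parameters and schedule. Then*
$$\mathbf P[B\cap B'\ne\emptyset]\le2^{11}\delta^{-3}e^{-b/2}.$$

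**Proof:** Let $\pi_p=\mathbf P[p\in B]$. By Lemma 3.2, $\pi_p\le e^{-b}$. For $x>0$, the set $W_x=\{p:\pi_p\ge x\}$ is not random, so Lemma 3.3 applies to it. Since $\ln^2(w+e)\le9w^{1/3}$ for $w\ge1$,
$$x|W_x|\le\mathbf E|B\cap W_x|\le64\,\delta^{-2}|W_x|^{1/3}.$$
Thus $|W_x|\le2^9\delta^{-3}x^{-3/2}$, a bound that does not depend on $n$. The runs are independent and identically distributed, so
$$\mathbf E|B\cap B'|=\sum_p\pi_p^2=\int_0^{e^{-b}}2x|W_x|\,dx\le2^{11}\delta^{-3}e^{-b/2}.\qquad∎$$

**Proof of Theorem 3.1:** Each user makes at most $2sT/m\le2s(1+8bn/m)$ probes, which gives both complexity bounds.

Take $\delta=1/s$, so that $a+\delta=65/s=1/(4k)$. Fix one run and one product $p$. Let $I(p)$ count the visits in which the visitor is honest and prefers $p$ to all $s$ products offered. Given the past, visit $t$ is counted with probability at most $f_t(p)$. Hence $\mathbf E[2^{I(p)}e^{-TF(p)}]\le1$, and
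$$\mathbf P[\,p\notin B\text{ and }I(p)\ge T/k\,]\le e^{T/(4k)}\,2^{-T/k}\le e^{-2bn/k}.\tag{2}$$

Suppose that at least $m/k$ honest users prefer $p$ to everything they have probed. Each of them visits $T/m$ times per run, so $I(p)\ge T/k$ in every run. Then either $p$ is neglected in every run, or the event in (2) occurs in some run. The failure probability is therefore at most
$$2^{11}s^3e^{-b/2}+2ne^{-2bn/k}\le2^{11}s^3e^{-b/2}+2ke^{-b},$$
where we used $1\le n/k\le e^{bn/k}$. For large $C$ this is at most $\gamma$. ∎

### 3.3 Dishonest users

Liars can make the second run depend on the first, so Lemma 3.4 is no longer available. We iterate Lemma 3.3 instead.

**THEOREM 3.2.** *There is $J=O(\log^*n)$ such that $\mathcal A_{\rm chart}(k,\gamma)$ with $J$ successive runs in place of two has the following property. For every grade matrix and every fixed set of dishonest users, behaving as in Section 2, the outcome is $k$-stable with probability at least $1-\gamma$. Both complexity bounds of Theorem 3.1 grow by a factor of $O(\log^*n)$.*

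**Proof:** Again let $\delta=1/s$, and put $K=7s^2$. Let $W_j$ be the set of products neglected in all of the first $j$ runs, and let $w_j=\mathbf E|W_j|$, with $w_0=n$. Given the history before run $j$, the set $W_{j-1}$ is fixed. Lemma 3.3 and the concavity of $x\mapsto\ln^2(x+e)$ give
$$w_j\le K\ln^2(w_{j-1}+e)\le\max\{K^2,\ \ln^4(w_{j-1}+e)\}.$$
The map $x\mapsto\ln^4(x+e)$ is increasing and sends $[0,K^2]$ into itself. In $O(\log^*n)$ iterations it brings $n$ below $10^4$, which is less than $K^2$. So we can choose $J=O(\log^*n)$ with $w_{J-1}\le K^2$. Applying Lemma 3.2 to single products in the last run gives $w_J\le K^2e^{-b}$.

Inequality (2) holds in each run. As in the proof of Theorem 3.1, the failure probability is at most $K^2e^{-b}+Jne^{-2bn/k}$. Since $J=O(n)$ and $(n/k)^2\le e^{bn/k}$, this is $O(k^4e^{-b})$, which is at most $\gamma$ for large $C$. ∎

## 4 A common list

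Algorithm $\mathcal A_{\rm chart}$ offers different products to different users. We now produce one list for everybody, as the algorithm of [3] does. Here we bound only the total number of probes.

**THEOREM 4.1.** *Suppose all users are honest. There is an algorithm with recommendation complexity $O(nk\log(k/\gamma)+mk)$ that, for every grade matrix, outputs a list of $O(k)$ products which is $k$-stable with probability at least $1-\gamma$.*

**Proof:** Let $b=\lceil C\ln(k/\gamma)\rceil$. Let $m'$ be the least multiple of $m$ with $m'\ge Ck\ln(n/\gamma)$, and treat each user as $m'/m$ identical users. This does not change which lists are stable. Since $k\ln n\le n\ln k+n$, we have
$$km'=O(mk+nk\log(k/\gamma)).$$

Let $h=\lceil\log_4(2k)\rceil$, and let $M_0$ be the set of all $m'$ users. For $i=0,\dots,h-1$, put $s_i=\lceil1040k/2^i\rceil$ and do the following, stopping early if $M_i$ is empty.

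1. Run $\mathrm{Chart}$ twice with $s=s_i$, $\epsilon=1/2$, $T=8bn$, and every $D_t$ uniform on $M_i$. Let $\nu$ and $\nu'$ be the averages of the distributions $\nu_t$ in the two runs. A *bundle* consists of $s_i-1$ independent draws from each of $\nu$ and $\nu'$. A bundle *beats* a list for $u$ if $u$ prefers some product of the bundle to the list.
2. Form $b$ candidate lists, each the union of 31 fresh bundles. Draw $b$ testers independently and uniformly from $M_i$. Each tester probes all candidates and one fresh bundle of his own, never repeating a probe. Let $L_i$ be a candidate that is beaten for the fewest testers.
3. Every user of $M_i$ probes $L_i$ and a fresh private bundle. Let $M_{i+1}$ consist of those whose bundle beats $L_i$. Abort if $|M_{i+1}|>m'/4^{i+1}$.

The output is $L=\bigcup_iL_i$. At level $i$ the three steps cost $O(bns_i)$, at most $bn$, and $O(s_im')$ probes, respectively. Since $\sum_is_i=O(k)$, the cost and the length of $L$ are as claimed. We now bound the probability that each step goes wrong.

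*Step 1.* Call level $i$ *sound* if its two runs have no neglected product in common, for $\delta=1/s_i$. By Lemma 3.4, this fails with probability at most $2^{11}s_i^3e^{-b/2}$. The probability that $u$ prefers $p$ to $s_i-1$ draws from a distribution $\mu$ is $\mu(\{q:p\succ_uq\})^{s_i-1}$, which is convex in $\mu$. Hence, at a sound level and for every $p$, a uniform user of $M_i$ prefers $p$ to a fresh bundle with probability at most $65/s_i$.

*Step 2.* Define the *loss* of a list as the probability that a fresh bundle beats it for a uniform user of $M_i$. Among 32 independent bundles, at most one beats the union of the others, so a candidate has expected loss at most $1/32$. By Markov's inequality, some candidate has loss at most $1/16$, except with probability $2^{-b}$. By Hoeffding's inequality, the testers estimate all losses to within $1/32$, except with probability $2be^{-b/512}$. When both events hold, $L_i$ has loss at most $1/8$.

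*Step 3.* In that case $|M_{i+1}|$ is a sum of independent indicators with mean at most $m'/(8\cdot4^i)$. By Chernoff's bound and $4^i<2k$, the algorithm aborts with probability at most $e^{-m'/(48k)}$.

It remains to check stability. Fix $p$. If level $i$ is reached and is sound, let $Y_i$ be the number of users of $M_i$ who prefer $p$ to their private bundle; otherwise let $Y_i=0$. Given everything before Step 3 of level $i$, the variable $Y_i$ is a sum of independent indicators with mean at most
$$65|M_i|/s_i\le m'/(16k\,2^i).$$
Therefore $\mathbf E[2^{\sum_iY_i}]\le e^{m'/(8k)}$, and
$$\mathbf P\Big[\sum_iY_i\ge\frac{m'}{2k}\Big]\le e^{-m'/(5k)}.$$

A user who prefers $p$ to $L$ either remains in $M_h$ or drops out at some level $i$. In the latter case his bundle does not beat $L_i$, so he prefers $p$ to his bundle. If none of the exceptional events above occurs, the number of users who prefer $p$ to $L$ is thus at most $|M_h|+\sum_iY_i<m'/k$. Over all levels and products, the exceptional events have probability at most
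$$h\big(2^{11}s_0^3e^{-b/2}+2^{-b}+2be^{-b/512}+e^{-m'/(48k)}\big)+ne^{-m'/(5k)},$$
which is at most $\gamma$ for large $C$. ∎

## 5 Lower bounds

### 5.1 General algorithms

The requirement in the next theorem is weaker than $k$-stability. It is also weaker than satisfying all types of at least $m/k$ users. As in [3], the algorithm is not told how many such types there are.

**THEOREM 5.1.** *Let $4\le k\le\min\{m,n\}$ and $0<\gamma\le1/4$. Suppose an algorithm makes at most $q$ probes and, on every binary matrix, with probability at least $1-\gamma$ leaves fewer than $m/k$ unsatisfied users in every type. Then*
$$q=\Omega\big(\min\{mn,\ nk\log(k/\gamma)+mk\}\big).$$

**Proof:** Let $\ell=\lfloor k/4\rfloor\ge k/8$. We prove the two terms separately.

*The term $mk$.* Let each user like exactly one of the first $\ell$ products, chosen uniformly and independently. On success, fewer than $\ell m/k\le m/4$ users are unsatisfied. So the expected number of satisfied users is at least $9m/16$.

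Fix the coins and the grades of all users other than $u$. Until $u$ finds his product, his probes follow a fixed sequence. He therefore finds it within his first $\ell/2$ probes with probability at most $1/2$. At most $2q/\ell$ users make more than $\ell/2$ probes. Thus $9m/16\le m/2+2q/\ell$, and $q\ge m\ell/32$.

*The term $nk\log(k/\gamma)$.* Let $z=\lceil m/k\rceil\le2m/k$, and fix $\ell$ disjoint blocks of $2z$ users. Each block is independently *planted* with probability $1/2$. In a planted block, a uniformly random set of $z$ users likes one uniformly random product. All other grades are $0$. Fix the coins so that the failure probability on this distribution is at most $\gamma$.

Put $c=8q/(\ell n)$. If $c>z/2$, then $q\ge mn/128$ and we are done. So assume $c\le z/2$.

Call a block *quiet* if it received at most $cn/2$ probes and all of them returned $0$. At most $\ell/4$ blocks receive more than $cn/2$ probes. With probability at least $1/2$, at least $\ell/2$ blocks are not planted, and then at least $\ell/4$ blocks are quiet.

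Condition on the transcript. It imposes a separate condition on each block, so the blocks remain independent. In a quiet block, at least half of the products were probed at most $c$ times. If one of these were the planted product, the probes would miss all $z$ interested users with probability at least $3^{-c}$, because
$$\frac{z-i}{2z-i}\ge\frac13\qquad\text{for }0\le i\le z/2 .$$
The answers in the block thus have likelihood at least $3^{-c}/2$ if it is planted, and likelihood $1$ if it is not. So a quiet block is planted with conditional probability at least $3^{-c}/4$.

A quiet planted block contains $z\ge m/k$ unsatisfied users of one type. Hence
$$\gamma\ge\tfrac12\big(1-\exp(-\ell\,3^{-c}/16)\big).$$
Since $-\ln(1-2\gamma)\le4\gamma$, this gives $3^c\ge\ell/(64\gamma)\ge k/(512\gamma)$. If $k/\gamma\ge512^2$, then $c\ge\frac12\log_3(k/\gamma)$, and $q=c\ell n/8=\Omega(nk\log(k/\gamma))$.

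Otherwise $k$ and $1/\gamma$ are bounded, and it suffices to show $q=\Omega(n)$. Let all users like the same uniformly random product and nothing else. The algorithm finds it with probability at most $q/n$, so $q\ge3n/4$. ∎

Dividing by $m$ shows that the individual complexity in Theorem 3.1 is also optimal in this range, whenever it is below $n$.

### 5.2 Committee algorithms

For $K\ge1$, a *$(c,K)$-committee algorithm* has $c$ users, chosen in any way, probe all products. It then has all other users probe one list of $K$ products, which may depend arbitrarily on the committee's grades. This class includes the centralized algorithm of [3]. It also includes any rule from social choice applied to a sample of full rankings.

**THEOREM 5.2.** *Let $m=n$. A $(c,K)$-committee algorithm whose outcome is $2$-stable with probability at least $3/4$ on every binary matrix makes $\Omega(n\log n/\log\log n)$ probes. If $K=O(1)$, it makes $\Omega(n\log n)$ probes.*

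**Proof:** The cost is $cn+K(n-c)$, so we may assume $c\le n/4$. We claim that $2K(16K)^c>n$. This implies $\max\{c,K\}=\Omega(\log n/\log\log n)$, and $c=\Omega(\log n)$ for bounded $K$.

Suppose the claim is false. Let all users like a uniformly random product $p^*$, and let every other grade be $1$ independently with probability $\beta=1/(16K)$. Given the committee's grades, $p^*$ is uniform among the $Z$ products that all members like. Here $Z-1$ is binomial with parameters $n-1$ and $\beta^c$. The list therefore contains $p^*$ with probability at most
$$K\,\mathbf E[1/Z]\le K/(n\beta^c)\le1/2 .$$
If it does not, each non-member is satisfied with probability at most $K\beta=1/16$. By Markov's inequality, with conditional probability at least $3/4$, at most $n/4$ non-members are satisfied. So with probability at least $3/8$, half of all users prefer $p^*$ to everything they have probed, a contradiction. ∎

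## 6 Discussion of results

### 6.1 Elections

In an election the list need only be found, and the voters need not all try it. The dependence on $m$ then disappears.

**COROLLARY 6.1.** *For fixed $k$ and $\gamma$ and honest users, $O(n)$ pairwise comparisons suffice to find a $k$-stable list of $O(k)$ products with probability $1-\gamma$, whatever $m$ is. In particular, they suffice to find a Condorcet winning set of constant size.*

**Proof:** If $n<2k$, output all products. Otherwise sample $\Theta(\log n)$ users with replacement, with a large enough constant depending on $k$ and $\gamma$. There are $n^{O(k)}$ pairs consisting of a product and a list of $O(k)$ products. By Hoeffding's inequality, with probability $1-\gamma/2$, the fraction of users preferring the product to the list is preserved in the sample to within $1/(2k)$ for all pairs.

Apply Theorem 4.1 to the sample with parameters $2k$ and $\gamma/2$. The algorithm asks $O(n)$ questions, each about the order of $O(1)$ products. ∎

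Up to a constant factor, this is the cost of finding a single voter's favorite.

### 6.2 Constants

We have not optimized constants, and our lists are far longer than the shortest ones known to exist [7, 18]. For lotteries, however, linear cost is compatible with the best possible constant.

**THEOREM 6.1.** *Let $r\ge1$ be an integer, let $0<\zeta\le1$, and suppose all users are honest. With $O(rn\zeta^{-4}\log\frac1{\zeta\gamma})$ probes one can find a distribution $\nu$ on products that, with probability $1-\gamma$, has the following property. For every $p$, a uniform user prefers $p$ to $r$ independent draws from $\nu$ with probability at most $\frac1{r+1}+\zeta$.*

**Proof:** Let $s=r+1$, $\epsilon=\zeta/20$, $\delta=\zeta/4$ and $J=\lceil2/\zeta\rceil$. Then $a\le(1+9\epsilon)/s\le1/s+\zeta/4$. Let $b=2\ln(2^{11}J^2\delta^{-3}/\gamma)$. Run $\mathrm{Chart}$ independently $J$ times, with $T=\lceil bn/\epsilon^3\rceil$ and every $D_t$ uniform on $\mathcal U$. This takes $JsT$ probes. Let $\nu$ be the average of all the distributions $\nu_t$ in all runs.

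By Lemma 3.4 applied to each pair of runs, with probability $1-\gamma$ no product is neglected twice. By convexity, the probability in the statement is at most the average of $F(p)$ over the runs. This average is at most $a+\delta+1/J\le1/s+\zeta$. ∎

The term $1/(r+1)$ matches the existence bound for stable lotteries [8, 14], and it cannot be lowered. Indeed, suppose all $n!$ strict rankings are equally common. For any $\nu$, a product with $\nu(p)\le1/n$ is preferred to $r$ draws with probability at least $(1-r/n)/(r+1)$.

### 6.3 Limitations

We count probes only, whereas the centralized bound of [3] also covers running time. Theorem 3.2 relies on a trusted server and on liars who cannot see future coins, so it does not replace the peer-to-peer result of [3]. We do not know whether its factor $\log^*n$ is necessary.

## References

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Proc. COLT*, 2024.

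[2] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: An interactive recommendation system. In *Proc. SPAA*, 2006.

[3] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved recommendation systems. In *Proc. SODA*, 2005.

[4] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Adaptive collaboration in peer-to-peer systems. In *Proc. ICDCS*, 2005.

[5] Y. Azar, A. Nisgav, and B. Patt-Shamir. Recommender systems with non-binary grades. In *Proc. SPAA*, 2011.

[6] F. Brandl and F. Brandt. A natural adaptive process for collective decision-making. *Theoretical Economics*, 19, 2024.

[7] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. In *Proc. STOC*, 2025.

[8] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. In *Proc. EC*, 2019.

[9] J. Chooi, P. Gölz, A. D. Procaccia, B. Schiffer, and S. Zhang. Finding common ground in a sea of alternatives. arXiv:2603.16751, 2026.

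[10] P. Drineas, I. Kerenidis, and P. Raghavan. Competitive recommendation systems. In *Proc. STOC*, 2002.

[11] E. Elkind, J. Lang, and A. Saffidine. Condorcet winning sets. *Social Choice and Welfare*, 44, 2015.

[12] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *Proc. COLT*, 2002.

[13] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. In *Proc. NIPS*, 2016.

[14] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *Proc. STOC*, 2020.

[15] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *J. Machine Learning Research*, 5, 2004.

[16] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

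[17] H. U. Simon. An almost optimal PAC algorithm. In *Proc. COLT*, 2015.

[18] H. Song, T. Nguyen, and Y.-S. Lin. A few good choices. In *Proc. SODA*, 2026.

[19] J. Uitto and R. Wattenhofer. On competitive recommendations. In *Proc. ALT*, 2013.

[20] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *Proc. COLT*, 2018.
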